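# An entropy law for indefinite kernels in coefficient-based distribution regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The error analysis of coefficient-based distribution regression with an indefinite kernel rests on a boundedness condition for the singular functions of that kernel. We ask which kernels $F(\langle\mu,\nu\rangle)$ and $F(\frac12\|\mu-\nu\|^2)$ on mean embeddings can satisfy it. The answer is governed by $\Omega(t)=\inf_\varepsilon\{H(\varepsilon)+t\varepsilon^2\}$, where $H$ is the metric entropy of the set of embeddings: the local Fourier transform of $F$ must decay like $e^{-\Omega(t)}$. Our necessary and sufficient exponents agree up to logarithms for every Hölder base kernel on a compact subset of $\mathbb R^d$, up to constants for regular entropy of order below $\varepsilon^{-2}$, and asymptotically for the Gaussian base kernel. Above order $\varepsilon^{-2}$ the law can fail. The main step is an estimate of the Schur multiplier norm of $e^{it\langle x,y\rangle}$ on compact convex sets without any symmetry.

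**Keywords:** distribution regression; indefinite kernel; Kolmogorov decomposition; metric entropy; Schur multiplier

## 1. Introduction and main results

### 1.1. Introduction

Distribution regression predicts a label from a probability distribution that is seen only through a sample. Let $k$ be a Mercer kernel, called the *base kernel*, on a compact metric space $\mathcal X$. We assume that its reproducing kernel Hilbert space $\mathcal H_k$ is infinite-dimensional. A distribution $x$ is represented by $\mu_x=\int k(\cdot,s)\,dx(s)$, and these embeddings form a compact convex set $X_\mu\subset\mathcal H_k$.

Given labels $y_1,\dots,y_m$ and empirical distributions $\hat x_i$ of $N$ points each, the coefficient-based estimator is $f_{\hat D}=\sum_i c_iK(\cdot,\mu_{\hat x_i})$, where $c$ minimizes
$$\frac1m\sum_{i=1}^m\Big(\sum_{j=1}^m c_jK(\mu_{\hat x_i},\mu_{\hat x_j})-y_i\Big)^2+\lambda m\|c\|_2^2.\tag{1.1}$$
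The outer kernel $K$ may be indefinite. Optimal rates for (1.1) were obtained by Mao, Shi and Guo [2] for bounded labels, and by Guo and Liu [1] under a moment condition.

Let $K$ be continuous and symmetric, and let $\rho$ be the marginal law of $\mu_x$. Let $\lambda_\ell$ be the nonzero eigenvalues of the integral operator $L_K$ on $L^2_\rho$, with continuous orthonormal eigenfunctions $\phi_\ell=\lambda_\ell^{-1}L_K\phi_\ell$. Order them so that $\sigma_\ell=|\lambda_\ell|$ decreases. Assumptions 2, 4 and 5 of [1] then read
$$\sup_{\mu\in X_\mu}\sum_\ell\sigma_\ell\phi_\ell(\mu)^2<\infty,\tag{1.2}$$
$$\sigma_\ell\le C\ell^{-\alpha},\qquad\alpha>1,\tag{1.3}$$
$$\sum_\ell\sigma_\ell(\phi_\ell(\mu)-\phi_\ell(\nu))^2\le C\|\mu-\nu\|^{2h}.\tag{1.4}$$
Condition (1.2) goes back to Wu [3]. We call $K$ *admissible* if (1.2) holds for at least one marginal of full support.

The sigmoid and fractional power kernels motivate the use of indefinite kernels in [1], but neither is checked against (1.2). We ask which kernels
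$$K=F(Q),\qquad Q(\mu,\nu)=\langle\mu,\nu\rangle\quad\text{or}\quad Q(\mu,\nu)=\tfrac12\|\mu-\nu\|^2,$$
are admissible, and how the answer depends on $k$. Here $F$ is any continuous real function on the interval $I=Q(X_\mu\times X_\mu)$.

### 1.2. Assumptions and main results

Let $e^{H(\varepsilon)}$ be the least number of closed balls of radius $\varepsilon$ that cover $X_\mu$. The Schur multiplier norm of a complex kernel is
$$\|K\|_{\rm S}=\inf\Big\{\sup_x\|a(x)\|\,\sup_y\|b(y)\|:\ K(x,y)=\langle a(x),b(y)\rangle\Big\},$$
where $a,b$ take values in a Hilbert space. Define
$$\Omega(t)=\inf_{\varepsilon>0}\{H(\varepsilon)+|t|\varepsilon^2\},\qquad\omega(t)=\log\|e^{itQ}\|_{\rm S}.$$
The two choices of $Q$ give the same $\omega$. By duality of entropy [4], $\Omega(t)$ changes only by bounded factors for large $t$ if $H$ is replaced by the entropy of the unit ball of $\mathcal H_k$ in $C(\mathcal X)$. The latter is the classical capacity of learning theory.

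**Assumption A.** *There are $C,\tau>0$ such that, for each $D$, the set $X_\mu$ lies within distance $CD^{-\tau}$ of a $D$-dimensional subspace.*

This holds for every Hölder continuous $k$ on a compact subset of $\mathbb R^d$: take the span of $k(\cdot,s)$ over a net of points $s$.

**Assumption B.** *There are $C>0$ and $0<\beta<\frac12$ such that $\Omega(\Lambda t)\le C\Lambda^\beta\Omega(t)$ for all $\Lambda,t\ge1$.*

This holds, for instance, if $H(\varepsilon)\asymp\varepsilon^{-q}\log^b(1/\varepsilon)$ with $0<q<2$.

**Theorem 1.** *For every base kernel, $\omega\le\Omega$. As $t\to\infty$, the following hold.*

1) *Under Assumption A, $\omega(t)\ge c\,\Omega(t)/\log^2t$.*
2) *Under Assumption B, $\omega(t)\ge c\,\Omega(t)$.*
3) *If $\Omega(4t)/\Omega(t)\to1$, then $\omega(t)/\Omega(t)\to1$.*
4) *For each $\beta\in(\frac12,1)$, some base kernel has $\Omega(t)\asymp t^\beta$ and $\omega(t)=O(t^{1/2})$.*

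The next theorem turns these estimates into a criterion for $F$. We write $\hat G(t)=\int G(u)e^{-itu}du$ for continuous integrable $G$.

**Theorem 2.** *A continuous symmetric kernel is admissible if and only if it is a difference of two bounded positive semi-definite kernels. In that case (1.2) holds for a set of full-support marginals that is dense in total variation. Under Assumption A or B, the following also hold.*

1) *If $F=G$ on $I$ and $\int|\hat G(t)|e^{\omega(t)}dt<\infty$, then $F(Q)$ is admissible.*
2) *If $F(Q)$ is admissible, then near each interior point $u_0$ of $I$ the function $F$ agrees with a function $G$ satisfying*
$$|\hat G(t)|\le C(1+|t|)^3e^{-\omega(ct)}.\tag{1.5}$$
*The neighborhood and the constant $c>0$ do not depend on $F$.*

Say that $F$ has *decay $M$* on an interval if it agrees there with some $G$ such that $\hat G=O(e^{-M\Omega})$.

**Corollary 1.**

1) *Suppose Assumption B holds and $\Omega(\Lambda_0t)\ge2\Omega(t)$ for some $\Lambda_0$ and all large $t$. For $F\in C(\mathbb R)$, all the kernels $F(b_0+b_1Q)$, $b_0,b_1\in\mathbb R$, are admissible if and only if $F$ has every decay $M$ on every compact interval.*
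2) *Suppose $\Omega(4t)/\Omega(t)\to1$. Some decay $M>1$ on $I$ is sufficient for $F(Q)$ to be admissible. Every decay $M<1$ near each interior point of $I$ is necessary.*

**Table 1.** Examples, computed from the entropy estimates cited.

| Base kernel | Order of $\Omega(t)$ | Part of Corollary 1 |
|---|---|---|
| $\mathcal H_k=H^s([0,1]^d)$, $s>d/2$ [5] | $t^{d/(2s+d)}$ | 1 |
| Brownian sheet on $[0,1]^2$ [6, 7] | $t^{1/3}\log t$ | 1 |
| Gaussian on $[0,1]^d$ [8] | $(\log t)^{d+1}/(\log\log t)^d$ | 2 |

The first row gives the Gevrey–Beurling class of order $1+2s/d$. The other two rows are not Gevrey conditions.

The same kind of decay also yields the remaining kernel assumptions of [1].

**Theorem 3.** *Suppose Assumption B holds and $1<\alpha<1/\beta-1$. There is $M$ such that, if $F$ has decay $M$ on $I$, then $F(Q)$ satisfies (1.3) uniformly over all marginals. It also satisfies (1.2) and (1.4), with $h=\frac{\alpha-1}{2\alpha-1}$, for a set of full-support marginals that is dense in total variation.*

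**Corollary 2.** *Under Assumption A or B, $F(Q)$ is admissible if $F$ is real analytic near $I$. It is not admissible unless $F$ is $C^\infty$ in the interior of $I$. Under Assumption B, analytic $F$ satisfy the conclusion of Theorem 3 for every $\alpha\in(1,1/\beta-1)$.*

Thus, under Assumption B, every sigmoid kernel meets all three conditions for a dense set of marginals. For those marginals, [1, Corollary 1] gives the rate $m^{-\alpha r/(2\alpha r+1)}$ for regularity $\frac12\le r\le2$, under its moment condition and its choices of $\lambda$ and $N$.

The fractional power kernel $\operatorname{sgn}(\langle\mu,\nu\rangle)|\langle\mu,\nu\rangle|^\theta$, $0<\theta<1$, is admissible when $k>0$. If $k$ takes a negative value, it violates (1.2) for every marginal of full support.

### 1.3. Related work and discussions

It is stated in [1, 2] that a Kolmogorov decomposition implies (1.2). For a prescribed marginal this can fail. Take continuous $f_i,g_i$ of supremum norm one with pairwise disjoint supports, and put
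$$K=\sum_i i^{-2}(f_i\otimes g_i+g_i\otimes f_i).$$
This is a difference of Mercer kernels. Choose a full-support $\rho$ with $\|g_i\|_\rho\ge i^3\|f_i\|_\rho$. Where $|f_i|=1$, the sum in (1.2) equals $i^{-2}\|g_i\|_\rho/\|f_i\|_\rho\ge i$. The first assertion of Theorem 2 is a valid replacement.

The closest earlier results concern kernels invariant under a group. Liu, Huang, Chen and Suykens [9] characterize decomposable stationary kernels on $\mathbb R^d$ by signed spectral measures. Da Costa, Mostajeran, Ortega and Said [10] treat homogeneous spaces. Parcet, Ricard and de la Salle [11] show that radial Schur multipliers on $\mathrm{SL}_n(\mathbb R)$ have a number of derivatives that grows with $n$. These approaches do not apply to $X_\mu$, which is infinite-dimensional and has no transitive group of isometries. We know of no earlier counterpart of Theorem 1.

Several ideas are borrowed. Reading a functional calculus from the norms of $e^{itQ}$ is classical [12], and the function classes in Corollary 1 are Beurling's. The functional $\Omega$ is familiar from minimax theory [13]. Proposition 3.2 adapts the polynomial rank argument for perturbed identity matrices [14], with the perturbation measured in trace norm. Proposition 3.3 is a halving argument in the style of Milman and Pisier, see [15]. Lemma 2.3 follows the Kiefer–Wolfowitz optimality argument [16]. The local power series in Proposition 3.4 resemble those of Cohen and DeVore [17], whose bounds require holomorphy.

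We do not settle the case $\beta=\frac12$, the best logarithmic factor under Assumption A, or necessary conditions at the endpoints of $I$.

Section 2 collects the tools, Section 3 contains the entropy estimates, and Section 4 proves the main results.

## 2. Preliminary results

Write $X=X_\mu$. For a bounded subset $Y$ of a Hilbert space, define $H_Y,\Omega_Y,\omega_Y$ as above. Let $\mathsf N(Y,Z)$ be the least number of translates of $Z$ that cover $Y$. Constants $C,c>0$ may change between occurrences.

We use standard properties of $\|\cdot\|_{\rm S}$ [18, Chapter 5]. It is a submultiplicative norm for the pointwise product. It does not increase under substitutions in either variable, and unimodular factors depending on one variable leave it unchanged. It is the supremum of its values on finite submatrices, so it is lower semicontinuous under pointwise limits and obeys Minkowski's integral inequality.

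An $n\times n$ matrix has trace norm at most $n$ times its Schur norm. Likewise, approximation by step kernels gives $\|L_K\|_1\le\|K\|_{\rm S}$ for continuous $K$ and any probability measure. Here $\|\cdot\|_p$ is the Schatten quasi-norm, and $\|\cdot\|_p^p$ is subadditive for $0<p\le1$.

**Lemma 2.1.** *Let $t>0$.*

1) *$\omega_Y$ is subadditive and invariant under translations of $Y$. It is nondecreasing if $Y$ is convex. The function $\Omega_Y$ is concave, nondecreasing and subadditive.*
2) *$\omega_Y\le\omega_Z+\log\mathsf N(Y,Z)$, and the same holds for $\Omega$.*
3) *$\omega_Y\le\Omega_Y$.*
4) *If $P$ is an orthogonal projection and $\Delta=\Omega_{P^\perp Y}$, then*
$$\Omega_{PY}\le\Omega_Y\le\Omega_{PY}+\Delta,\qquad\omega_{PY}\le\omega_Y+\Delta.\tag{2.1}$$
5) *If $Y$ contains a $D$-dimensional box of volume $V$, then $\omega_Y(t)\ge\log\big(V(t/2\pi)^{D/2}\big)$.*

*Proof.* We use the identity
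$$\langle x,y\rangle=\langle x-z,y-z'\rangle+\langle x,z'\rangle+\langle z,y\rangle-\langle z,z'\rangle.\tag{2.2}$$
It gives translation invariance. A convex $Y$ contains a translate of $\theta Y$ for $0\le\theta\le1$, which gives monotonicity. The rest of 1) follows from the definitions.

For 2), partition $Y$ into $n$ sets, each inside a translate of $Z$. By (2.2), block $(i,j)$ of the kernel has Schur norm at most $e^{\omega_Z(t)}$. Factor the blocks in mutually orthogonal spaces, with balanced norms. Each point belongs to $n$ blocks, so each factor grows by at most $\sqrt n$. The claim for $\Omega$ follows by composing covers. For 3), let $Z$ be the centered ball of radius $\varepsilon$, on which $\|e^{it\langle x,y\rangle}\|_{\rm S}\le e^{t\varepsilon^2}$.

In 4), project a cover, or take the product of two covers. The last inequality follows from 3) and
$$e^{it\langle Px,Py\rangle}=e^{it\langle x,y\rangle}e^{-it\langle P^\perp x,P^\perp y\rangle}.$$

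For 5), put the uniform probability measure on the box. The integral operator has Hilbert–Schmidt norm one. By Plancherel's theorem its operator norm is at most $(2\pi/t)^{D/2}/V$. Its trace norm is at least the reciprocal of this bound. □

Since $X$ contains boxes of every dimension,
$$\omega(t)/\log t\to\infty.\tag{2.3}$$

We quote two results on ellipsoids.

**Lemma 2.2.**

1) *(Milman–Pajor [19].) Every convex body $Y\subset\mathbb R^D$ admits an ellipsoid $\mathcal E$ with $\mathsf N(Y,\mathcal E),\mathsf N(\mathcal E,Y)\le e^{CD}$, where $C$ is absolute.*
2) *(Pisier [15, Chapter 7].) Let $0<q<2$. Every symmetric convex body $B\subset\mathbb R^D$ admits a centered ellipsoid $\mathcal E$ with $\mathsf N(B,s\mathcal E),\mathsf N(\mathcal E,sB)\le\exp(C_qDs^{-q})$ for all $s\ge1$.*

The next lemma produces good marginals.

**Lemma 2.3.** *Let $K$ be continuous and symmetric, let $0<p\le1$, and suppose $\sum_\ell\sigma_\ell^p\le A$ for all marginals. For every marginal $\rho_0$ and $0<\eta<1$, some marginal $\rho\ge(1-\eta)\rho_0$ satisfies*
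$$\sup_{\mu\in X}\sum_\ell\sigma_\ell^p\phi_\ell(\mu)^2\le A/\eta+2/p.$$

*Proof.* For a finite measure $\rho$, put $\Phi(\rho)=\sum_\ell\sigma_\ell^p$. This function is homogeneous of degree $p$. Each $\sigma_\ell$ is monotone in $\rho$, since a density $w\le1$ replaces $L_K$ by $\sqrt wL_K\sqrt w$.

Let $\rho,\pi$ have mass at most one. The operator for $\rho+\pi$ has the same nonzero singular values as the block operator on $L^2_\rho\oplus L^2_\pi$. Comparing its blocks with those for $\rho$ and $\pi/\pi(X)$ gives
$$0\le\Phi(\rho+\pi)-\Phi(\rho)\le6A\,\pi(X)^{p/2}.$$
So $\Phi$ is continuous in total variation. Ekeland's variational principle gives a marginal $\rho=(1-\eta)\rho_0+\eta\pi$ such that $\Phi(\rho')\le\Phi(\rho)+\|\rho'-\rho\|_{\rm TV}$ for all marginals $\rho'\ge(1-\eta)\rho_0$.

For small $\varepsilon$, take $\rho'=\rho-\varepsilon\pi+\varepsilon\delta_\mu$. Since $\rho'\ge(1-\varepsilon/\eta)(\rho+\varepsilon\delta_\mu)$,
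$$(1-\varepsilon/\eta)^p\,\Phi(\rho+\varepsilon\delta_\mu)\le\Phi(\rho)+2\varepsilon.\tag{2.4}$$

On $C(X)$, adding $\varepsilon\delta_\mu$ perturbs $L_K$ by $\varepsilon$ times the rank-one map $f\mapsto K(\cdot,\mu)f(\mu)$. Each eigenvalue $\lambda\ne0$ is semisimple, and the compression of this map to its eigenspace has trace $\lambda\sum_{\lambda_\ell=\lambda}\phi_\ell(\mu)^2$. Apply first-order perturbation theory [20, II.2.3 and VII.1.3] to the finitely many eigenvalues with modulus above a given level, and monotonicity to the remaining singular values. Letting the level tend to zero gives
$$\liminf_{\varepsilon\downarrow0}\frac{\Phi(\rho+\varepsilon\delta_\mu)-\Phi(\rho)}{\varepsilon}\ge p\sum_\ell\sigma_\ell^p\phi_\ell(\mu)^2.$$
Together with (2.4), this proves the lemma. □

## 3. Entropy analysis

We begin with two finite-dimensional bounds, both with absolute constants. The first is useful when the entropy is much larger than the dimension.

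**Proposition 3.1.** *For compact convex $Y\subset\mathbb R^D$, we have $\Omega_Y\le\omega_Y+CD$.*

*Proof.* Let $\mathcal E$ be an ellipsoid with semi-axes $a_i$, and put $\Sigma(t)=\sum_i\log^+(a_i\sqrt{t/D})$. The ellipsoid contains the box with half-sides $a_i/\sqrt D$. Apply Lemma 2.1(5) to the coordinates that contribute to $\Sigma$. In the other direction, volume comparison gives $H_{\mathcal E}(\sqrt{D/t})\le\Sigma(t)+D\log3$. Hence
$$\Sigma-CD\le\omega_{\mathcal E}\le\Omega_{\mathcal E}\le\Sigma+CD.\tag{3.1}$$
Now use Lemma 2.2(1) in the affine hull of $Y$, followed by Lemma 2.1(2). □

The second bound depends only logarithmically on the dimension.

**Proposition 3.2.** *For compact convex $Y\subset\mathbb R^D$, $t>0$ and $w\ge1+\omega_Y(t)$,*
$$\Omega_Y(4t)-\Omega_Y(t)\le Cw\log(2+D/w).$$

*Proof.* Let $S\subset Y$ be a finite set whose distinct points have distances in $[\varepsilon/2,2\varepsilon]$. We claim that, for absolute constants $C_1,C_2\ge2$,
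$$t\varepsilon^2\ge C_1(1+\log|S|)\quad\Longrightarrow\quad\log|S|\le L:=C_2w\log(2+D/w).\tag{3.2}$$

On $S\times S$ put $q(x,y)=\|x-y\|^2/\varepsilon^2$, with values in $\{0\}\cup[\frac14,4]$. Let $j=\lceil\log|S|\rceil+2$. Define $\chi$ by convolving the indicator of $[\frac7{32},\frac{129}{32}]$ with one centered uniform density of half-width $\frac1{64}$ and with $j$ such densities of half-width $\frac1{64j}$. Then $\chi=1$ on $[\frac14,4]$ and $\chi$ is supported in $[\frac3{16},\frac{65}{16}]$. Moreover, $|\chi'|\le C$ and $|\chi^{(i)}|\le(64j)^i$ for $i\le j$.

Put $p_l(u)=(1-u/4)^l$, $\theta=(31/32)^l$ and $g=p_l\chi$. Applying these functions entrywise, we have
$$p_l(q)=\mathrm{Id}+g(q).\tag{3.3}$$
Within complex distance $\frac1{16}$ of the support of $\chi$, we have $|p_l|\le\theta$. Cauchy's estimates and Leibniz's rule give $|g|+|g'|\le C\theta$ and $|g^{(j)}|\le(80j)^j\theta$. Therefore
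$$\int|\hat g|\le C\theta,\qquad\int_{|\xi|>80ej}|\hat g(\xi)|\,d\xi\le Ce^{-j}\theta.$$

If $C_1$ is large, the hypothesis of (3.2) gives
$$\|e^{i\xi q}\|_{\rm S}\le e^{\omega_Y(2\xi/\varepsilon^2)}\le e^w\qquad(|\xi|\le80ej).$$
For all $\xi$, trivially $\|e^{i\xi q}\|_{\rm S}\le|S|\le e^j$. Fourier inversion yields $\|g(q)\|_{\rm S}\le Ce^w\theta$. This is at most $\frac12$ for some integer $l$ with $w\le l\le Cw$.

The trace norm of $g(q)$ is then at most $|S|/2$, so its eigenvalue $-1$ has multiplicity at most $|S|/2$. By (3.3), $p_l(q)$ has rank at least $|S|/2$. Its columns are restrictions of polynomials of degree at most $2l$ on $\mathbb R^D$. Thus
$$|S|/2\le\binom{D+2l}{2l}\le\big(e(1+D/(2l))\big)^{2l},$$
which proves (3.2).

Now suppose $t\varepsilon^2\ge3C_1L$. Every such $S$ has $\log|S|\le L$, since otherwise a subset with $L<\log|S|\le L+1$ would contradict (3.2). Taking a maximal $\varepsilon/2$-separated subset of $Y$ in each ball of an $\varepsilon$-cover gives $H_Y(\varepsilon/2)\le H_Y(\varepsilon)+L$.

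For arbitrary $\varepsilon$, apply this to $\varepsilon_1=(\varepsilon^2+3C_1L/t)^{1/2}$:
$$\Omega_Y(4t)\le H_Y(\varepsilon_1/2)+t\varepsilon_1^2\le H_Y(\varepsilon)+t\varepsilon^2+(3C_1+1)L.$$
Take the infimum over $\varepsilon$. □

To remove the logarithm we reduce the dimension to the order of the entropy. In the rest of this section, translate $X$ so that $0\in X$, and work in its closed span. By (2.2), this affects neither Schur norms nor singular values of $e^{itQ}$.

**Proposition 3.3.** *Suppose Assumption B holds and $1<\alpha<1/\beta-1$. There is $\eta>0$ with the following property. Let $0<\delta\le1$, $T,u\ge1$, $n=\Omega(T)$ and $v_j=2^j/n$. Every subspace $E$ of dimension $2^J$ has a chain of subspaces $E_0\subset\dots\subset E_J=E$, with $\dim E_j=2^j$, such that the projections $P_j$ onto $E_{j+1}\ominus E_j$ satisfy*
$$H_{P_jX}(\varepsilon_j)\le C_\delta\,nu^{-1}v_j^{-\eta},\qquad T\varepsilon_j^2\le C_\delta\,nu^2v_j^{1-\alpha}\tag{3.4}$$
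*for suitable $\varepsilon_j$, whenever $v_j\ge\delta$.*

*Consequently, for $0<t\le T$ and $D\ge\max\{1,\delta n\}$, some projection $P$ of rank at most $2D$ satisfies*
$$\Omega_{P^\perp X}(t)\le1+C_\delta\,(t/T)^{1/3}\,n\,(n/D)^\eta.\tag{3.5}$$

*Proof.* Put $\zeta=(1/\beta-\alpha)/2>\frac12$. Choose $q\in[1,2)$ with $\zeta q>1$, and let $\eta=\min\{\zeta q-1,\alpha-1\}$. The symmetric set $B=X-X$ contains $X$ and satisfies $\Omega_B\le4\Omega$.

Given $E_{j+1}$, apply Lemma 2.2(2) to the projection of $B$ onto it. Let $E_j$ be spanned by the $2^j$ longest axes of the resulting ellipsoid, and let $a_j$ be the largest remaining semi-axis. Then
$$H_{P_jX}(sa_j)\le C2^js^{-q}\qquad(s\ge1).$$
At least $2^j$ semi-axes are at least $a_j$. By (3.1), Lemma 2.1 and the other covering bound in Lemma 2.2(2),
$$2^j\log\big(a_j\sqrt{T'/2^{j+1}}\big)\le4\Omega(T')+C2^j\qquad(T'>0).$$
Take $T'=Tv_j^{1/\beta}$. Assumption B gives $\Omega(T')\le Cn\max\{1,v_j\}\le C2^j/\delta$. Hence $Ta_j^2\le C_\delta\,nv_j^{1-1/\beta}$. Setting $s=u(v_j/\delta)^\zeta$ and $\varepsilon_j=sa_j$ proves (3.4).

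For (3.5), choose $j_0$ with $D\le2^{j_0}<2D$. By compactness, we can take $J>j_0$ and $E$ with $t\operatorname{dist}(x,E)^2\le1$ on $X$. Let $P$ project onto $E_{j_0}$. Repeated use of (2.1) gives
$$\Omega_{P^\perp X}(t)\le1+\sum_{j\ge j_0}\big(H_{P_jX}(\varepsilon_j)+t\varepsilon_j^2\big).$$
Insert (3.4) with $u=(T/t)^{1/3}$ and sum the geometric series. □

The same decomposition controls singular values.

**Proposition 3.4.** *Suppose Assumption B holds, $1<\alpha<1/\beta-1$ and $p=1/\alpha$. Uniformly over all marginals and real $t$,*
$$\|L_{e^{itQ}}\|_p^p\le e^{C(1+\Omega(t))}.$$

*Proof.* Fix $t_0\ge1$ with $\Omega(t_0)\ge1$, and put $T=\max\{|t|,t_0\}$ and $n=\Omega(T)$. It suffices to bound the kernel $e^{it\langle P_Ex,P_Ey\rangle}$ uniformly in the subspace $E$. Indeed, these kernels converge uniformly along a suitable sequence of subspaces, and Fatou's lemma applies to their singular values.

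Choose $\alpha'$ and $\gamma$ with $\alpha-1<\gamma<\alpha'-1<1/\beta-2$. Use Proposition 3.3 with $\alpha'$ and $\delta=u=1$, and let $n\le2^{j_0}<2n$. Cover the projection of $X$ onto $E_{j_0}$ by at most $e^{2n}$ balls of squared radius $2n/T$. For $j\ge j_0$, use the covers (3.4). Together they partition $X$ into at most $e^{Cn}$ Borel cells.

Let $c(x)\in E$ be the center assigned to the cell of $x$, and put $z(x)=|t|^{1/2}(P_Ex-c(x))$. In an orthonormal basis adapted to the chain, assign the weight $b_i=2$ to coordinates of $E_{j_0}$, and $b_i=2v_j^\gamma$ to those of $E_{j+1}\ominus E_j$, $j\ge j_0$. Summing geometric series gives
$$\sum_ib_iz_i(x)^2\le Cn,\qquad\sum_ib_i^{-1/(\alpha-1)}\le Cn.$$

The power series of $e^{\pm i\langle z(x),z(y)\rangle}$ is a sum of rank-one operators, indexed by multi-indices $\kappa$, with norms $m_\kappa=\int z^{2\kappa}/\kappa!\,d\rho$. Hölder's inequality yields
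$$\sum_\kappa m_\kappa^p\le\Big(\int e^{\sum_ib_iz_i^2}d\rho\Big)^p\prod_i\big(1-b_i^{-1/(\alpha-1)}\big)^{-(1-p)}\le e^{Cn}.$$
By (2.2), the required kernel is a sum of $e^{Cn}$ blocks of this one, each multiplied by unimodular functions of one variable. Subadditivity of $\|\cdot\|_p^p$ finishes the proof. □

## 4. Proof of main results

*Proof of Theorem 1.* The upper bound is Lemma 2.1(3).

1) For $t\ge2$, Assumption A gives a projection $P$ of rank at most $t^C$ with $\Omega_{P^\perp X}(4t)\le1$. By (2.1) and Proposition 3.2,
$$\Omega(4t)-\Omega(t)\le C(2+\omega(t))\log t.$$
Sum over $t/4,t/16,\dots$ and use the monotonicity of $\omega$.

2) and 3) The hypothesis of 3) implies Assumption B, so we assume the latter. Apply (3.5) with $T=\Lambda t$ and $D=\delta\Omega(\Lambda t)$. For large $t$, (2.1) and Proposition 3.1 give
$$\Omega(t)\le\omega(t)+2+(C\delta+C_\delta\Lambda^{-1/3})\,\Omega(\Lambda t).$$
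Choose first $\delta$ and then $\Lambda$. For every $\varepsilon>0$ we obtain $\Lambda=4^l$ such that
$$\Omega(t)\le\omega(t)+\varepsilon\,\Omega(\Lambda t)\quad\text{for all large }t.$$
This proves 3). With $\varepsilon=\frac14$, it also proves 2) whenever $\Omega(\Lambda t)\le2\Omega(t)$.

Otherwise, some $T\in\{4t,\dots,4^lt\}$ satisfies
$$\Omega(T)-\Omega(T/4)\ge(1-2^{-1/l})\,n,\qquad n=\Omega(T).\tag{4.1}$$
Let $V\ge2$ be a constant, and suppose that $\omega(T)\le nV^{-\eta}$. For large $t$, (3.5) gives a projection $P$ of rank at most $2Vn$ with $\Omega_{P^\perp X}(T)\le CnV^{-\eta}$. By (2.1), Proposition 3.2 applies to $PX$ at $T/4$ with $w=CnV^{-\eta}$. Hence
$$\Omega(T)-\Omega(T/4)\le CnV^{-\eta}\log V,$$
with $C$ independent of $V$. This contradicts (4.1) once $V$ is large enough. For such $V$, subadditivity gives
$$\omega(t)\ge\omega(T)/\Lambda\ge V^{-\eta}\Omega(t)/\Lambda.$$

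4) Let $\beta=q/(q+2)$, so $q>2$. On $\mathbb N\cup\{\infty\}$ take the diagonal kernel with $k(i,i)=a_i^2$, where $a_i=(\log(i+2))^{-1/q}$ and $a_\infty=0$. Then $X$ is the closed convex hull of the vectors $a_ie_i$ in $\ell_2$. This set of vectors has entropy of order $\varepsilon^{-q}$. For $q>2$, taking convex hulls in a Hilbert space preserves that order [21]. Thus $\Omega(t)\asymp t^\beta$.

For real $x$, let $g_x(s)=(e^{ixs}-1)/(1+s^2)$. Then $|g_x'(s)|\le3|x|/(1+s^2)$ and
$$e^{ixy}=1+(1+y^2)\int_0^yg_x'(s)\,ds.$$
This factors $e^{ixy}$ through $\mathbb C\oplus L^2(\mathbb R)$, with factors of norm at most $e^{C|x|}$ and $e^{C|y|}$. Take tensor products over finitely many coordinates of $\sqrt t\,X$ and pass to the limit. Since $X$ lies in the unit ball of $\ell_1$, we get $\omega(t)\le C\sqrt t$. □

*Proof of Theorem 2.* A difference of bounded positive semi-definite kernels has finite Schur norm. Conversely, a symmetric kernel $\langle a(x),b(y)\rangle$ is the difference of the real Gram kernels of $(a+b)/2$ and $(a-b)/2$.

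If $\|K\|_{\rm S}<\infty$, Lemma 2.3 with $p=1$ gives (1.2) for a dense set of full-support marginals. Conversely, suppose (1.2) holds for a full-support $\rho$. If $L_Kg=0$ in $L^2_\rho$, then $L_Kg$ vanishes everywhere by continuity. So for each $\mu$,
$$K(\mu,\cdot)=\sum_\ell\lambda_\ell\phi_\ell(\mu)\phi_\ell\quad\text{in }L^2_\rho.$$
By (1.2) and Cauchy–Schwarz, the series converges uniformly in the second variable. The identity therefore holds everywhere, and $\|K\|_{\rm S}<\infty$.

Part 1) now follows from Fourier inversion.

For part 2), note that $\Omega(t)=O(|t|^{\beta_0})$ at infinity for some $\beta_0<1$. Under Assumption A this follows from (2.1) with rank about $\sqrt{|t|}$. We may therefore use compactly supported Gevrey cutoffs $\chi$ with
$$\int|\hat\chi|\,e^{M\Omega}<\infty\quad\text{for every }M.\tag{4.2}$$
In particular, $\|\chi(Q)\|_{\rm S}<\infty$.

*Step 1: base points.* Let $(x_i)_{i\ge1}$ be dense in $X$, and put $x_*=\sum_i2^{-i}x_i$ and $V_0=\operatorname{span}\{x_i-x_j\}$. Within any finite-dimensional subspace of $V_0$, all sufficiently small $v$ satisfy $x_*+v\in X$. The set
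$$X^\circ=\{(1-\theta)x+\theta x_*:x\in X,\ 0<\theta\le1\}$$
is convex and dense in $X$. We claim that it contains points $\mu_0,\mu_1,\nu$ with
$$Q(\mu_0,\nu)<u_0<Q(\mu_1,\nu).$$

For the squared distance, take $\mu_0=\nu$. For the inner product, suppose the claim fails. The conditions $Q(\cdot,\nu)\ge u_0$ and $Q(\cdot,\nu)\le u_0$ then define two nonempty relatively closed sets covering $X^\circ$. By connectedness, some $\nu\in X^\circ$ has $Q(\cdot,\nu)\equiv u_0$. For small nonzero $v\in V_0$, the points $\nu\pm v$ lie in $X^\circ$, and $Q(\nu\pm v,\nu+v)=u_0\pm\|v\|^2$. This is a contradiction.

Fix $\delta>0$ with $[u_0-2\delta,u_0+2\delta]\subset[Q(\mu_0,\nu),Q(\mu_1,\nu)]$.

*Step 2: an orthogonal copy of $X$.* The map $v\mapsto(\langle v,\mu_0\rangle,\langle v,\mu_1\rangle,\langle v,\nu\rangle)$ has the same range on $V_0$ as on its closure. So there is a bounded operator $R:\overline{V_0}\to V_0$, of rank at most three, such that $v-Rv$ is always orthogonal to $\mu_0,\mu_1,\nu$. Put
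$$Y=\varepsilon(\mathrm{Id}-R)(X-x_*).$$
A point of $x_*+Y$ is the midpoint of $x_*+2\varepsilon(x-x_*)$ and $x_*-2\varepsilon R(x-x_*)$. Hence $x_*+Y\subset X$ for small $\varepsilon$. After decreasing $\varepsilon$, the sets $\nu+Y$ and $[\mu_0,\mu_1]+Y$ also lie in $X$, and $q=Q|_{Y\times Y}$ satisfies $|q|\le\delta$.

On $X-x_*$, the difference
$$\langle v,v'\rangle-\langle v-Rv,v'-Rv'\rangle=\langle Rv,v'\rangle+\langle v-Rv,Rv'\rangle$$
is an inner product of two bounded maps into $\mathbb R^6$. Applying Lemma 2.1(3) to a ball of $\mathbb R^6$ gives
$$e^{\omega(\varepsilon^2t)}\le C(1+|t|)^3e^{\omega_Y(t)}.\tag{4.3}$$

*Step 3: isolating a frequency.* Let $G=F\chi$, where $\chi$ satisfies (4.2), equals one near $u_0$, and is supported in $[u_0-\delta,u_0+\delta]$. Then $\|G(Q)\|_{\rm S}<\infty$. For $\mu\in[\mu_0,\mu_1]$ and $y,y'\in Y$, orthogonality gives
$$Q(\mu+y,\nu+y')=Q(\mu,\nu)+q(y,y').$$
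Thus $\|G(u+q)\|_{\rm S}\le\|G(Q)\|_{\rm S}$ whenever $|u-u_0|\le2\delta$. Finally,
$$\int_{u_0-2\delta}^{u_0+2\delta}G(u+q)e^{-itu}\,du=\hat G(t)\,e^{itq}.$$
Taking Schur norms gives $|\hat G(t)|e^{\omega_Y(t)}\le4\delta\|G(Q)\|_{\rm S}$. With (4.3), this proves (1.5). □

*Proof of Corollary 1.* By (2.3) and $\omega\le\Omega$, any decay $M>1$ on $I$ meets the sufficient condition of Theorem 2. The class in part 1) is invariant under affine changes of variable, by concavity of $\Omega$. This proves both sufficiency claims.

For necessity in 1), apply Theorem 2(2) to $u\mapsto F(b(u-u_0))$. On an interval $[-\delta'b,\delta'b]$, the function $F$ then agrees with a function whose transform is $O\big((1+|t|)^3e^{-\omega(cbt)}\big)$. Here $\delta'$ and $c$ do not depend on $b$. For large $b$, Theorem 1(2) and the growth hypothesis give $\omega(cbt)\ge(M+1)\Omega(t)$ for all large $t$. The polynomial factor is absorbed by (2.3).

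For necessity in 2), Theorem 1(3) gives $\omega(ct)\sim\Omega(t)$ for each fixed $c>0$. Apply (1.5) and (2.3).

It remains to check that part 2) applies to the Gaussian row of Table 1. Truncating its Taylor features at degree $l$ leaves squared error at most $C^l/l!$. With $l=\lceil2\log t/\log\log t\rceil$, this gives a projection of rank $D=O(l^d)=o(\Omega(t))$ and $\Omega_{P^\perp X}(4t)\le1$ for large $t$. A ball in $\mathbb R^D$ is covered by $5^D$ balls of half its radius. Hence $\Omega(4t)\le\Omega(t)+D\log5+1$, as required. □

*Proof of Theorem 3.* Let $F=G$ on $I$ with $\hat G=O(e^{-M\Omega})$. Multiply $G$ by a cutoff that equals one on $I$. By (4.2) and subadditivity of $\Omega$, this preserves the decay. Periodizing gives
$$F(u)=\sum_{j\in\mathbb Z}c_je^{ij\xi u}\quad(u\in I),\qquad|c_j|\le Ce^{-M\Omega(j\xi)},$$
for some $\xi>0$. Let $p=1/\alpha$. By Proposition 3.4 and (2.3), for sufficiently large $M$,
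$$\sup_\rho\|L_K\|_p^p\le\sum_j|c_j|^pe^{C(1+\Omega(j\xi))}<\infty.$$
This proves (1.3).

Lemma 2.3 now gives a dense set of full-support marginals with $\sup_\mu\sum_\ell\sigma_\ell^p\phi_\ell(\mu)^2<\infty$. Since $p<1$, they satisfy (1.2).

Put $d_\ell=\phi_\ell(\mu)-\phi_\ell(\nu)$. The kernel is Lipschitz, so Bessel's inequality gives $\sum_\ell\sigma_\ell^2d_\ell^2\le C\|\mu-\nu\|^2$. For $h=\frac{1-p}{2-p}=\frac{\alpha-1}{2\alpha-1}$, Hölder's inequality yields
$$\sum_\ell\sigma_\ell d_\ell^2\le\Big(\sum_\ell\sigma_\ell^pd_\ell^2\Big)^{1-h}\Big(\sum_\ell\sigma_\ell^2d_\ell^2\Big)^h\le C\|\mu-\nu\|^{2h}.$$
This is (1.4). □

*Proof of Corollary 2.* Multiply an analytic $F$ by a Gevrey cutoff of order $\gamma\in(1,1/\beta_0)$ that equals one on $I$. The product has transform $O(e^{-c|t|^{1/\gamma}})$, so $F$ has every decay $M$ on $I$. Theorems 2 and 3 therefore apply. Conversely, (1.5) and (2.3) show that $F$ is $C^\infty$ in the interior of $I$ whenever $F(Q)$ is admissible. □
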